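# Bayes-optimal, convergent, unrolled half-quadratic splitting for image deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrolling turns Half-Quadratic Splitting (HQS) into a network with layer-specific filters and penalty parameters $\beta^l$. Such a network is known to converge when its layers approach a fixed layer quickly enough. We determine exactly when convergence is compatible with optimal reconstruction. If $\sum_l 1/\beta^l=\infty$, then the error of the limit can exceed the Bayes error by an arbitrarily large factor, whatever the filters. If $\sum_l 1/\beta^l<\infty$, then there are $3\times3$ filters for which the network converges to the posterior mean. One random construction of these filters serves every stationary image prior, every noise level and every blur kernel, under a spectral condition that cannot be dropped. For a suitable penalty schedule, four filters per layer suffice.

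## I. Introduction

Image deconvolution seeks a sharp image given a blurred and noisy one. In the non-blind problem the kernel is known, but it changes from one photograph to the next. A practical method therefore keeps one set of parameters and receives the kernel through its data term. HQS [1], [2] is a standard method of this kind. It alternates a least-squares step with soft-thresholding, often while increasing a penalty parameter.

Algorithm unrolling [3] treats the iterations as layers whose parameters can be learned. For HQS, separate filters in each layer improve the reconstructions considerably [4], [5], but the classical convergence proof no longer applies. Zhao *et al.* [6] restore convergence in their DECUN network by making the filters and penalties summable perturbations of fixed values. They report little loss of accuracy at finite depth, and argue that convergence need not be traded against performance.

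**Motivations and Contributions:** The limit of DECUN is a fixed point of ordinary HQS with the limiting parameters. Its convergence theorem thus concerns a convex variational estimator, whose objective does not involve the layer-specific parameters. This leaves the trade-off unresolved: *how good can the limit of a convergent HQS network be?* We answer this question against the strongest benchmark for mean squared error, the posterior mean.

- **An obstruction.** When $\sum_l1/\beta^l=\infty$, no choice of filters makes the limit Bayes-optimal in general, and the loss is unbounded. This covers DECUN.
- **Convergence to the Bayes estimator.** When $\sum_l1/\beta^l<\infty$, the whole sequence of layer outputs can be made to converge to the posterior mean. The filters depend on neither the prior, the kernel nor the noise level.
- **No change of architecture.** We add no biases, memory variables or learned activations. With a suitable schedule, four $3\times3$ filters per layer are enough, which is the layer size used in [6].

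Section II describes the model and the network. Section III states the results and relates them to earlier work. Section IV gives examples and limitations, and Section V concludes. Proofs are in the appendices.

## II. Unrolled HQS for Stationary Images

### A. Formulation of the Problem

Pixels are indexed by $\mathbb G$, which is either $\mathbb Z^2$ or the finite torus $\mathbb Z_N^2$. We observe
$$y=Ku+n.\tag{1}$$
The image $u$ is a stationary random field with values in $[-1,1]$, and its law is the *prior*. The operator $K$ is convolution with a *kernel* $k$ that is nonnegative, finitely supported and sums to one. Its frequency response is $\hat k$. The noise $n$ is independent of $u$ and i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$.

All fields below are jointly stationary and square-integrable. They form a Hilbert space $\mathcal H$ with inner product $\mathbb E[x(0)x'(0)]$, so $\|x-u\|^2$ is the mean squared error per pixel. On $\mathcal H$, the adjoint of a convolution is its transpose, and its norm is at most the largest modulus of its frequency response.

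We write $A=K^{\mathsf T}K$ and $b=K^{\mathsf T}y$, and let $a$ be the kernel of $A$. Then $0\preceq A\preceq I$ and $\|b\|\le1+\sigma$. The estimator with the smallest error is the posterior mean
$$u^{\mathrm B}(i)=\mathbb E[u(i)\mid y].$$

### B. The Unrolled Network

Fix $\mu>0$. Layer $l$ has a penalty $\beta^l>0$ and a finite bank $D^l$ of convolution filters. With $\tau_l=1/\beta^l$, it computes, as in [6],
$$
\begin{aligned}
u^l&=\big({D^l}^{\mathsf T}D^l+\mu\tau_lA\big)^{-1}\big({D^l}^{\mathsf T}w^l+\mu\tau_l b\big),\\
w^{l+1}&=s_{\tau_l}(D^lu^l).
\end{aligned}\tag{2}
$$
Here $s_t(v)=\operatorname{sgn}(v)\max\{|v|-t,0\}$ acts entrywise. Banks of different sizes are padded with zero filters. The operator inverted in (2) is required to have a nowhere vanishing frequency response. A *starting point* $w^0$ is any finite list of fields in $\mathcal H$, for instance zero or a filtered copy of $y$.

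Everything that a layer passes to its successor goes through the single image $u^l$. The kernel enters only through the least-squares step.

## III. Convergent, Bayes-Optimal Unrolled HQS

### A. Convergence Analysis

We begin with the obstruction. The filters here may have any number and size, need not converge, and may be tuned to the prior, the kernel and the noise level.

**Theorem 1** (Obstruction). *Suppose that $\sum_l1/\beta^l=\infty$.*

*(a) Any two runs of the network, on observations $y,\tilde y\in\mathcal H$, satisfy*
$$\liminf_{l\to\infty}\|K(u^l-\tilde u^l)\|\le\|y-\tilde y\|.$$

*(b) Let $u$ be i.i.d. uniform on $\{0,1\}$ over $\mathbb Z^2$, and let $w^0=0$. Let $k$ be supported in an $R\times R$ square, with $\hat k$ nowhere zero. Then, as $\sigma\to0$,*
$$\limsup_{l\to\infty}\|u^l-u\|^2\ge(1-o(1))\frac{\sigma^2}{\pi R^2},\qquad \|u^{\mathrm B}-u\|^2\le e^{-c/\sigma^2}.$$
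*The constant $c>0$ and the $o(1)$ term do not depend on the network.*

*Proof.* See Appendix A. ∎

The next theorem shows that this is the only obstruction. It needs one condition linking the image and the blur.

**Assumption 1.** The spectral measure of $u$ gives no mass to the zero set of $\hat k$.

If the centered image has a power spectral density, the assumption holds for every kernel. If $\hat k$ has no zeros, it holds for every prior.

**Theorem 2** (Convergence to the posterior mean). *Let $\mathbb G=\mathbb Z^2$ and $\sum_l1/\beta^l<\infty$. There is a random sequence of banks of $3\times3$ filters, whose law depends only on $\mu$ and $(\beta^l)$, with the following property. For every stationary image with values in $[0,1]$, every kernel satisfying Assumption 1, every $\sigma>0$ and every starting point,*
$$\lim_{l\to\infty}\|u^l-u^{\mathrm B}\|=0\tag{3}$$
*with probability one over the filters. Moreover, there is a schedule $(\beta^l)$ for which four filters per layer suffice.*

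*Proof.* See Appendices B and C. ∎

The filters are drawn once, independently of the data, and the norm in (3) is computed with the filters fixed. In particular, one deterministic sequence serves any given countable family of models and starting points. No ergodicity, mixing or smoothness of the prior is assumed. Since the starting point is arbitrary, any finite network can be continued to a network satisfying (3).

Theorems 1 and 2 together give an exact criterion.

**Corollary 1.** *A penalty schedule admits filters with the property in Theorem 2 if and only if $\sum_l1/\beta^l<\infty$.*

An infinite image contains enough information to replace knowledge of the prior. For finite images we let the filters depend on the prior, but they remain independent of the kernel.

**Theorem 3** (Finite images). *Let $\mathbb G=\mathbb Z_N^2$ and $\sum_l1/\beta^l<\infty$. Fix $\sigma>0$ and a stationary prior that is invariant under $u\mapsto-u$. There is a random sequence of banks of $3\times3$ filters such that, for every kernel and every starting point, (3) holds with probability one. For a suitable schedule, four filters per layer suffice.*

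*Proof.* See Appendices B and C. ∎

The symmetries assumed here are those of the architecture: started from zero, the network is odd and shift-equivariant in $y$.

### B. Connections to Related Analytical Work

The convergence theorems of [2], [6] identify the limit as the minimizer of a convex objective. Chan *et al.* [7] prove convergence of plug-and-play ADMM with increasing penalties, without showing that the limit is statistically optimal. Convex regularization is known to give nonexpansive fitted values, and posterior means can require nonconvex penalties [8]. Liu [9] shows that, for a nondegenerate compactly supported prior, no single regularizer gives the posterior mean at two noise levels. Theorem 1 extends the nonexpansiveness barrier to networks that have neither an objective nor a limiting layer.

For unrolled networks, Chen *et al.* [10] prove linear convergence in sparse recovery. The closest optimality result is that of Karan *et al.* [11], who show that trained unrolled approximate message passing matches its Bayes version for product priors and Gaussian sensing matrices. They analyze training, which we do not. Our result concerns the posterior mean itself, dependent priors and deterministic convolutions, with weights shared across all of them.

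Li, Lin and Shen [12] prove universal approximation for narrow convolutional networks on images of a fixed size. That result does not apply to (2), where the state is a single image, there are no biases, and the target depends on an operator unknown to the weights. It also places no constraint on intermediate layers. Theorem 1 shows that requiring those layers to converge is a real restriction.

Our proofs borrow several ideas. Storing information in low-order digits and then applying a lookup table is familiar from narrow networks [13]. Our random rounding thresholds are a form of dither [14]. Appendix C follows the strategy of universal denoising [15], [16], using unbiased risk estimates [17], [18] and exponential weights [19].

## IV. Examples and Limitations

*Schedules.* Constant penalties, the DECUN penalties $\beta^l=\bar\beta+\gamma_l$ with $\gamma_l\to0$, and linearly growing penalties fall under Theorem 1. Quadratic growth and geometric continuation, such as $\beta^l=2^l$, fall under Theorem 2.

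*Assumption 1 cannot be dropped.* Let $t$ be uniform modulo 4 and consider the two priors
$$u_\pm(i_1,i_2)=\tfrac12+\tfrac14\cos\tfrac{\pi(i_1+t)}2\pm\tfrac14(-1)^{i_1+t}.$$
Averaging two adjacent pixels in the $i_1$ direction removes the last term, so both priors give the same law of $y$. The observation determines $t$, and the posterior means are $u_+$ and $u_-$. No prior-independent method converges to both.

*Limitations.* Theorems 2 and 3 describe what the architecture can represent in exact arithmetic. The constructed weights span a very large dynamic range, and we give neither a convergence rate nor a guarantee that training finds them. For a prescribed schedule, the number of filters may grow with the depth.

## V. Conclusion

Whether a convergent HQS network can be Bayes-optimal is decided by the series $\sum_l1/\beta^l$. If it diverges, the limit can lose an unbounded factor. If it converges, one construction reaches the posterior mean across priors, kernels and noise levels. It remains open whether a bounded number of filters suffices for every summable schedule, and whether the randomization can be removed.

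## Appendix A: Proof of Theorem 1

(a) Let $\Delta$ denote the difference between the two runs. Subtract their normal equations in (2) and take the inner product with $\Delta u^l$:
$$\|D^l\Delta u^l\|^2+\mu\tau_l\|K\Delta u^l\|^2=\langle\Delta w^l,D^l\Delta u^l\rangle+\mu\tau_l\langle\Delta y,K\Delta u^l\rangle .$$
Using $2\langle x,x'\rangle\le\|x\|^2+\|x'\|^2$ and the nonexpansiveness of soft-thresholding, we get
$$\|\Delta w^{l+1}\|^2+\mu\tau_l\|K\Delta u^l\|^2\le\|\Delta w^l\|^2+\mu\tau_l\|\Delta y\|^2 .$$
The partial sums of $\mu\tau_l(\|K\Delta u^l\|^2-\|\Delta y\|^2)$ are therefore at most $\|\Delta w^0\|^2$. Since $\sum\tau_l=\infty$, the claim follows.

(b) Let $\Lambda$ be an independent, uniformly random coset of $(R\mathbb Z)^2$. The translates $k_i=k(\cdot-i)$, $i\in\Lambda$, have disjoint supports. Let $\ell$ be the Euclidean norm of $k$, and put
$$\xi_i=(1-2u(i))\,\frac{n\cdot k_i}{\ell}\sim\mathcal N(0,\sigma^2).$$
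At each $i\in\Lambda$ with $0<\xi_i<\ell$, replace $u(i)$ by $1-u(i)$ and reverse the component of $n$ along $k_i$. This leaves $\xi_i$ unchanged. It produces a pair $(\tilde u,\tilde n)$ with the same law as $(u,n)$ and jointly stationary with it. For $\tilde y=K\tilde u+\tilde n$ and $\xi\sim\mathcal N(0,\sigma^2)$,
$$
\begin{aligned}
R\|K(u-\tilde u)\|&=\ell\,\mathbb P(0<\xi<\ell)^{1/2}=\ell/\sqrt2+o(\sigma),\\
R\|y-\tilde y\|&=\mathbb E\big[(\ell-2\xi)^2;\,0<\xi<\ell\big]^{1/2}=\ell/\sqrt2-2\sigma/\sqrt\pi+o(\sigma).
\end{aligned}
$$
The two runs have the same error, so
$$\|K(u-\tilde u)\|\le2\|u^l-u\|+\|K(u^l-\tilde u^l)\|.$$
Part (a) now gives the lower bound.

For the upper bound, threshold $K^{-1}y=u+K^{-1}n$ at $1/2$. Each pixel is wrong with probability at most $\exp(-\min|\hat k|^2/(8\sigma^2))$, and $u^{\mathrm B}$ has no larger mean squared error. ∎

## Appendix B: Realizing a Sequence of Local Estimators

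A *local rule* is a continuous map $f:\mathbb R^W\times\mathbb R^W\to[-1,1]$ that is odd in its second argument, where $W\subset\mathbb G$ is finite. It defines the field
$$f[a,b](i)=f\big(a|_W,\;b(i+\cdot)|_W\big).$$

**Proposition 1.** *Let $f_1,f_2,\dots$ be local rules and let $\sum\tau_l<\infty$. There is a random sequence of banks of $3\times3$ filters with the following property. For every model (1) in which $f_j[a,b]$ converges in $\mathcal H$, and every starting point, $u^l$ converges to the same limit with probability one. For a suitable schedule, four filters per layer suffice.*

The idea is to keep the current estimate in the leading digits of each pixel and to work in the remaining digits. A small data step writes the residual there. A second data step shows how $A$ acts on that residual, which reveals $a$ and then $b$. A lookup table then moves each pixel to its next estimate.

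We write $W_j=\{-j,\dots,j\}^2$ and $B(x)=1+\|x\|+\|b\|$. We say that $w$ *carries $x$ at scale* $c\in(0,1]$ if one channel of $w$ equals $cx$ and the others vanish. We use the facts $|s_t(v)-v|\le t$ and $s_{\gamma t}(\gamma v)=\gamma s_t(v)$ for $\gamma>0$, together with
$$E\succeq0,\quad (I+E)v=x+e\quad\Longrightarrow\quad\|v-x\|\le\|e\|+\|E\|\,\|x\|.\tag{4}$$

### A. Two operations that the layers can perform

An *instruction* is a map
$$F(x)=Gx+d_1s_{t_1}(x)+d_2s_{t_2}(x),$$
where $G$ is a $3\times3$ filter, $d_1,d_2\in\mathbb R$ and $t_1,t_2>0$. Instructions are Lipschitz on $\mathcal H$ and fix zero. A *program* is a finite sequence of instructions.

**Lemma 1.** *Let $w$ carry $x$ at scale $c\ge c_0$. Let the next three layers have thresholds $\tau,\tau',\tau''$. Suppose that $m\ge1$ is an integer, $\kappa=\tau\sqrt m\le1$ and $\tau',\tau''\le\kappa^3$. Put $\nu=(1+d_1^2t_1^2+d_2^2t_2^2)^{-1}$.*

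*There are $3\times3$ filters on $2m+2$ channels for which the three outputs are $x$, $F(x)$, $F(x)$, and the final $w$ carries $F(x)$ at scale $\kappa\nu$. Each of these four fields has error at most $C\kappa B(x)$, where $C=C(F,c_0,\mu)$. The filters do not depend on $x$ or on the model.*

*Proof.* List first the carrying channel, then two groups of $m$ channels, then one last channel. Let $\mathbf 1$ denote $m$ copies of the identity filter. Use the banks
$$
\Big(c,\ \frac{\tau}{t_1}\mathbf 1,\ \frac{\tau}{t_2}\mathbf 1,\ 0\Big),\qquad
\kappa\nu\Big(\frac\kappa cG^{\mathsf T},\ \frac{d_1t_1}{\sqrt m}\mathbf 1,\ \frac{d_2t_2}{\sqrt m}\mathbf 1,\ 1\Big),\qquad
(0,0,0,\kappa\nu).
$$
Below, $O(\kappa)$ denotes a field of norm at most $C\kappa B(x)$.

In the first layer, $D^{\mathsf T}D=c^2+\kappa^2(t_1^{-2}+t_2^{-2})$, $D^{\mathsf T}w=c^2x$ and $\tau\le\kappa$. By (4), the output is $v=x+O(\kappa)$. After thresholding, the first channel is $cx+O(\kappa)$, and each channel in group $g$ is exactly $(\tau/t_g)s_{t_g}(v)$.

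In the second layer, therefore,
$$D^{\mathsf T}w=\kappa^2\nu\big(F(x)+O(\kappa)\big),\qquad D^{\mathsf T}D=\kappa^2\nu\big(I+\kappa^2\nu c^{-2}GG^{\mathsf T}\big).$$
Since $\tau'\le\kappa^3$, (4) shows that the output is $F(x)+O(\kappa)$. The last channel becomes $\kappa\nu(F(x)+O(\kappa))$.

The third layer discards the other channels. Since $\tau''\le\kappa^3$, it adds only another $O(\kappa)$. ∎

The second operation is a small gradient step on the data term. It may occupy arbitrarily many layers, which will let us wait for the thresholds to become small.

**Lemma 2.** *Let $w^L$ carry $x$ at scale $c$, and let $0<\alpha\le1/2$. Suppose that $L'>L$ and $T>0$ satisfy*
$$(1-\alpha)T\le\sum_{l=L}^{L'-1}\tau_l\le T,\qquad\tau_{L'}\le\alpha T,\qquad\lambda:=\sqrt{\mu T/\alpha}\le\min\{\alpha,c/2\}.\tag{5}$$
*There are scalar filters on two channels for layers $L,\dots,L'$ such that all their outputs are within $C\alpha B(x)$ of $x$. Furthermore, $w^{L'+1}$ carries a field within $C\alpha^2B(x)$ of*
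$$x+\alpha(b-Ax),$$
*at a scale in $[\lambda/2,\lambda]$. Here $C=C(\mu)$, and the filters depend only on $\lambda$ and $c$.*

*Proof.* Put $\rho=\lambda/c$ and use $D=\lambda(\rho,\sqrt{1-\rho^2})$ for $L\le l<L'$. Let $x_l=D^{\mathsf T}w^l/\lambda^2$ and $\epsilon_l=\alpha\tau_l/T$. Then $x_L=x$, and (2) gives
$$u^l=x_l+\epsilon_l(b-Au^l),\qquad\|x_{l+1}-u^l\|\le\frac{2\tau_l}{\lambda}\le\frac{2\alpha\epsilon_l}{\mu} .$$
Also $\|u^l\|\le\|x_l\|+\epsilon_l\|b\|$ and $\alpha-\alpha^2\le\sum\epsilon_l\le\alpha$. Summing gives first $\|u^l\|\le CB(x)$, then $\|u^l-x\|\le C\alpha B(x)$, and finally
$$\|u^{L'-1}-x-\alpha(b-Ax)\|\le C\alpha^2B(x).$$

In layer $L'$ use the bank $(0,c')$, where $c'=\lambda\sqrt{1-\rho^2}\ge\lambda/2$. The relative data weight $\mu\tau_{L'}/c'^2$ and the thresholding errors $\tau_{L'-1}/c'$ and $\tau_{L'}/c'$ are all at most $C\alpha^2$. Now apply (4). ∎

### B. Programs for rounding and lookup

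For $\alpha$ the reciprocal of an integer, let $V_\alpha=\alpha^2\mathbb Z\cap[-2,2]$. A *table* on $V_\alpha$ is an odd map $\Phi:V_\alpha^{W_j}\to[-3/2,3/2]$, for some $j$. It acts on a field through the window around each pixel.

Divide each cell of $V_\alpha$ in $[0,2]$ into $J$ equal parts. For $\theta\in\{1,\dots,J\}$, let $\phi_\theta$ map the $\theta$-th part of each cell increasingly and affinely onto that cell, and be constant on either side of that part within the cell. Extend it oddly to $[-2,2]$. The map $\phi_\theta$ is continuous. For each $v$, there is at most one $\theta$ with $\phi_\theta(v)\notin V_\alpha$.

**Lemma 3.** *(a) Some program computes $\phi_\theta$ on $[-2,2]$, keeping each pixel within $2\alpha^2$ of its initial value.*

*(b) For every table $\Phi$ and $\eta>0$, some program maps every $V_\alpha$-valued field $z$ to $\Phi(z)$. Its intermediate fields $x$ satisfy $|x-z|\le|\Phi(z)-z|+\eta$ at every pixel.*

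*Proof.* For $0\le t<t'$, the map
$$\mathrm R_{t,t',d}(v)=v+d\,\frac{s_t(v)-s_{t'}(v)}{t'-t}$$
is an instruction, since $s_0$ can be absorbed into $G$.

A *move* with knots $0\le t_1<t_2<t_3$ and height $d$ is the following odd continuous map. On $[0,\infty)$ it is the identity outside $(t_1,t_3)$, sends $t_2$ to $t_2+d$, and is affine between the knots. It equals
$$\mathrm R_{t_2+d,\,t_3+d,\,-d}\circ\mathrm R_{t_1,t_2,d}\quad(d>0),\qquad \mathrm R_{t_1,t_2,d}\circ\mathrm R_{t_2,t_3,-d}\quad(d<0).$$
In either case the intermediate value is within $|d|$ of the input.

(a) In each cell, $\phi_\theta$ has a fixed point in the $\theta$-th part. On each side of that point it is a single move of height at most $\alpha^2$ in modulus, omitted if that side is empty. These moves map intervals with disjoint interiors into themselves, so we may apply them one after another.

(b) Suppose that $x$ takes values in a given finite set and $S$ is a unit shift. For small $\delta>0$, the value of $x+\delta Sx$ at a pixel determines both $x$ and $Sx$ there. Apply such instructions $j$ times in each of the four directions, choosing each $\delta$ small enough in turn. The value at $i$ is then an injective linear function of the pattern $z|_{i+W_j}$. Hence $\Phi(z)(i)=\psi(x(i))$ for an odd function $\psi$ on a finite symmetric set $U$.

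After multiplying by a constant close to one, we may assume that no nonzero element of $U$ is a value of $\psi$. All these steps can be made to keep each pixel within $\eta/2$ of its initial value.

Now treat the positive $v\in U$ one at a time. Travel along the segment from $v$ to $\psi(v)$ in steps of length at most $\eta/2$. Choose the intermediate stops to be nonzero and to avoid the current positions of all elements other than $\pm v$. Each step is a move whose knots are close enough that all these other positions are fixed. By oddness, $-v$ travels to $\psi(-v)$ at the same time. The stated bound follows. ∎

### C. Assembling the layers

**Lemma 4.** *Let $\alpha_p\downarrow0$ be reciprocals of integers at least 2, and let $\Phi_p$ be a table on $V_{\alpha_p}$. Given $\sum\tau_l<\infty$, there are random banks of $3\times3$ filters, grouped after an initial segment into finite rounds $p=1,2,\dots$, with the following property.*

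*For every model and starting point, with probability one, there are $V_{\alpha_p}$-valued fields $z_p$ such that, with $q_{p+1}=\Phi_p(z_p)$ and for all large $p$,*
$$\|z_p-q_p-\alpha_p(b-Aq_p)\|\le C\alpha_p^2,\tag{6}$$
$$\|u^l-q_p\|\le\|q_{p+1}-q_p\|+C\alpha_p\quad\text{for every layer $l$ of round $p$}.\tag{7}$$
*Here $C$ depends only on $\mu$ and an upper bound for $\sigma$. For a suitable schedule, four filters per layer suffice.*

*Proof.* *The program.* Round $p$ begins with the data step of Lemma 2, with $\alpha=\alpha_p$. It then runs, in order:

1. the clipping instruction $x\mapsto x-s_2(x)$;
2. the program for $\phi_{\theta_p}$;
3. the program for $\Phi_p$, with $\eta=\alpha_p$.

Let $\Lambda_p\ge1$ bound the Lipschitz constants of all initial segments of the last program. Put $\eta_p=\alpha_{p+1}^2/p$. The $\theta_p$ are independent and uniform on $\{1,\dots,J_p\}$, where $J_p\ge2^p(\Lambda_p/\eta_p)^2$.

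*The layers for a prescribed schedule.* Let $T_L=\sum_{l\ge L}\tau_l$. Begin with at least one layer having a single identity filter, so that $w$ carries some field at scale one. Continue with such layers until the last condition of (5) holds for $T=T_L$ and $\alpha=\alpha_1$.

Suppose that round $p$ starts at layer $L$ and that this condition holds for $T=T_L$ and $\alpha=\alpha_p$. Let $X_p$ and $Y_p$ be the fields carried before and after the data step. The scale after that step is at least $\lambda/2$, however late we choose its last layer $L'$.

For each of the $J_p$ possible programs, assign numbers $\kappa^*\le1$ to its instructions in order. Each instruction will be run by Lemma 1 with some $\kappa\in[\kappa^*/2,\kappa^*]$. This gives a lower bound on the scale entering the next instruction, and hence fixes its constant in Lemma 1. Since instructions are Lipschitz, we can take the $\kappa^*$ so small that all outputs, and the final carried field, are within
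$$\eta_pB(Y_p)\tag{8}$$
of the corresponding fields of the exact program applied to $Y_p$. Let $\underline c>0$ bound the final scale from below for all $J_p$ programs.

Now choose $L'$ so large that
$$T_{L'}\le\alpha_pT_L,\qquad T_{L'}\le\min(\kappa^*/2)^3,\qquad\sqrt{\mu T_{L'}/\alpha_{p+1}}\le\min\{\alpha_{p+1},\underline c/2\},$$
where the middle minimum is over all instructions of all $J_p$ programs. The first inequality completes (5). The second permits Lemma 1 with $m=\lfloor(\kappa^*/\tau)^2\rfloor$. The third provides the condition needed to start the next round. Note that $L'$ and $Y_p$ do not depend on $\theta_p$.

*The layers with four filters.* If we may choose the schedule, use Lemma 2 with $L'=L+1$, $\tau_L=T$ and $\tau_{L+1}=\alpha_pT$. Use Lemma 1 with $m=1$ and thresholds $\kappa,\kappa^3,\kappa^3$. Pad the programs of each round to a common length with identity instructions. Choose each $T$ and $\kappa$ small enough for all the finitely many values of $\theta_1,\dots,\theta_p$, and small enough to make the thresholds summable. The schedule is then deterministic, and (5) and (8) hold.

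*The estimates.* Let $\tilde z_p=\phi_{\theta_p}(Y_p-s_2(Y_p))$, and obtain $z_p$ by rounding $\tilde z_p$ toward zero in $V_{\alpha_p}$. Given the earlier $\theta$'s, the average of $\|\tilde z_p-z_p\|^2$ over $\theta_p$ is at most $1/J_p$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Lambda_p\|\tilde z_p-z_p\|\le\eta_p$ for all large $p$. For these $p$,
$$\|X_{p+1}-q_{p+1}\|\le\eta_p\big(1+B(Y_p)\big).$$
We have $\|q_{p+1}\|\le3/2$, $B(Y_p)\le CB(X_p)$ and $\eta_p\to0$. Thus $\|X_p\|$ is bounded, and consequently $\|X_p-q_p\|\le\alpha_p^2$ for all large $p$.

Put $r=b-Aq_p$. Lemma 2 now gives $\|Y_p-q_p-\alpha_pr\|\le C\alpha_p^2$. Clipping is nonexpansive, and it changes $q_p+\alpha_pr$ by at most
$$(\alpha_p|r|-\tfrac12)_+\le\alpha_p^2r^2.$$
The fourth moment of $r$ is bounded in terms of $\sigma$. Finally, $z_p$ differs from the clipped $Y_p$ by at most $\alpha_p^2$. This proves (6).

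Before the table program, all outputs are within $C\alpha_p$ of $q_p$, by Lemma 2, Lemma 3(a) and (8). During that program they are within $\|q_{p+1}-z_p\|+C\alpha_p$ of $z_p$, by Lemma 3(b). Since $\|z_p-q_p\|\le C\alpha_p$, (7) follows. ∎

### D. Reading the kernel

Let $\mathcal K_j$ consist of the pairs $(k,\sigma)$ with $1/j\le\sigma\le j$ and the following restriction on $k$. On $\mathbb Z^2$, the kernel is supported in $W_j$. On the torus, its nonzero Fourier coefficients have modulus at least $1/j$. Every pair belongs to $\mathcal K_j$ for all large $j$.

**Lemma 5.** *Fix $j$, a finite set $V\subset[-1,1]$ and $\varepsilon>0$. There is a continuous, even, vector-valued function $\Gamma$ of finitely many pixels of two fields such that*
$$\mathbb P\big(\Gamma(r,Ar)=a\big)\ge1-\varepsilon,\qquad r=b-Aq,$$
*for every prior, every $(k,\sigma)\in\mathcal K_j$ and every $V$-valued field $q$. The field $q$ may depend on $y$.*

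*Proof.* On $\mathbb Z^2$, let $W=W_{2j}$ and $H=(r(i-i'))_{i,i'\in W}$. Then $Ha=(Ar)|_W$.

Given $u$, the vector $b|_{W_{4j}}$ is Gaussian. Its covariance is positive definite, because the convolution of two nonzero finitely supported sequences is nonzero. By compactness, its density is bounded uniformly over $\mathcal K_j$. For each kernel, $(Aq)|_{W_{4j}}$ takes at most $|V|^{|W_{6j}|}$ values. A union bound over these values shows that $r|_{W_{4j}}$ also has a uniformly bounded density. Its second moments are uniformly bounded as well.

The polynomial $\det H$ is not identically zero, since $H=I$ when $r$ is a unit impulse. Its zero set is therefore Lebesgue-null. Hence $\mathbb P(|\det H|<\gamma)\le\varepsilon$ for some $\gamma>0$, uniformly. Take
$$\Gamma=\frac{\det H\,\operatorname{adj}(H)\,(Ar)|_W}{\max\{(\det H)^2,\gamma^2\}},$$
extended by zero outside $W$.

On the torus, define $\Gamma$ through its Fourier coefficients,
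$$\hat\Gamma=\frac{\widehat{Ar}\;\overline{\hat r}}{\max\{|\hat r|^2,\gamma^2\}}.$$
Where $\hat k=0$, both $\hat\Gamma$ and $\hat a$ vanish. At every other frequency, $\operatorname{Re}\hat b$ has a uniformly bounded density. The same union bound shows that, for small $\gamma$, we have $|\hat r|\ge\gamma$ at all these frequencies with probability at least $1-\varepsilon$. ∎

### E. Proof of Proposition 1

We choose the step sizes and tables of Lemma 4. Put $\alpha_1=1/2$ and $\Phi_1=0$. Rounds $2j$ and $2j+1$ will evaluate $f_j$. For a finite symmetric set $V$ containing zero, let $[v]_V$ be a nearest point of $V$, chosen to be odd in $v$.

Let $V\subset[-1,1]$ be the range of $\Phi_{2j-1}$, and let $h\in(0,1/j]$ be a lower bound on its gaps. For a small $\alpha=\alpha_{2j}$ to be fixed below, put $\delta=\sqrt\alpha$ and define the pointwise table
$$\Phi_{2j}(v)=[v]_V+\operatorname{clip}_{[-h/3,\,h/3]}\frac{v-[v]_V}{\delta}.$$
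Let $V'$ be its range, and let $h'\in(0,1]$ be a lower bound on the gaps of $V'$. Choose $\alpha'=\alpha_{2j+1}\le\alpha h'$.

Write $q,z,q',z'$ for $q_{2j},z_{2j},q_{2j+1},z_{2j+1}$, and assume that (6) holds in both rounds. All estimates below are uniform over such fields, over priors, and over $\mathcal K_j$. Set
$$r=b-Aq,\qquad r_1=\frac{z-q}{\alpha},\qquad r_2=\frac{z'-q'}{\alpha'}.$$
By (6),
$$\|r_1-r\|\le C\alpha,\qquad\|r_2-(b-Aq')\|\le C\alpha.\tag{9}$$

Call a pixel *good* if $\delta|r_1|<h/3$ and $\alpha'|r_2|<h'/2$ there. By Chebyshev's inequality, its probability of being good tends to one as $\alpha\to0$. At a good pixel,
$$q'=q+\delta r_1,\qquad[z']_{V'}=q',\qquad[q']_V=q.$$
Define the following odd pointwise functions of $z'$:
$$\check q=\big[[z']_{V'}\big]_V,\qquad\check r=\frac{[z']_{V'}-\check q}{\delta},\qquad\check s=\frac1\delta\Big(\check r-\frac{z'-[z']_{V'}}{\alpha'}\Big).$$
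At a good pixel they equal $q$, $r_1$ and $(r_1-r_2)/\delta$.

If all pixels in $i+\operatorname{supp}a$ are good, then $b-Aq'=r-\delta Ar_1$ at $i$. On this event, (9) shows that $\check s(i)-(Ar)(i)$ agrees with a random variable of $L^2$ norm at most $C\sqrt\alpha$. Thus, at every pixel,
$$(\check q,\check r,\check s)-(q,r,Ar)\to0\quad\text{in probability, uniformly, as }\alpha\to0.\tag{10}$$

Take $\Gamma$ from Lemma 5 with $\varepsilon=1/(16j^2)$. It does not depend on $\alpha$. Define
$$\Psi(q,r,s)=f_j\big(\Gamma(r,s),\;r+\Gamma(r,s)*q\big),$$
with both arguments restricted to the window of $f_j$. This is a continuous odd function of finitely many pixels, bounded by one. With probability at least $1-\varepsilon$, we have $\Psi(q,r,Ar)=f_j[a,b](0)$.

Let $\Phi_{2j+1}(z')=\Psi(\check q,\check r,\check s)$, which is a table. The fields $q,r,Ar$ have uniformly bounded second moments, and $\Psi$ is uniformly continuous on compact sets. By (10), we can therefore fix $\alpha<\alpha_{2j-1}$ so small that
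$$\|q_{2j+2}-f_j[a,b]\|\le\frac1j,\qquad\|q_{2j+1}-q_{2j}\|\le2\|z-q\|+\frac h3\le\frac1j.\tag{11}$$

This defines all the tables, and we apply Lemma 4. For a fixed model and starting point, (11) almost surely holds for all large $j$. Hence $q_p$ converges to $\lim_jf_j[a,b]$. By (7), so does $u^l$. ∎

## Appendix C: Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

By Proposition 1, it suffices to construct one sequence of local rules with $f_j[a,b]\to u^{\mathrm B}$ in every model allowed by the theorem.

*Step 1: A countable list of candidates.* Consider the smooth odd functions of finitely many pixels that are bounded by one and have bounded gradient. For each window, take a countable subfamily that is dense for locally uniform convergence. List all these functions as $\varphi_1,\varphi_2,\dots$, and put $g_t(i)=\varphi_t(b(i+\cdot))$. We claim that
$$\inf_t\|g_t-u^{\mathrm B}\|=0.\tag{12}$$

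Let $P_j=\sum_{p=0}^{j-1}(I-A)^p$, so that $AP_j=I-(I-A)^j$. Assumption 1 and dominated convergence give
$$\|(I-A)^ju\|\to0.\tag{13}$$
The same holds for $n$, because $\hat k\ne0$ almost everywhere. Hence $KP_jb\to y$, so $y$ is measurable with respect to $b$. It follows that $u^{\mathrm B}(0)$ can be approximated in $L^2$ by $\psi(b)$, where $\psi$ is a smooth compactly supported function of finitely many pixels and $|\psi|\le1$.

It remains to make $\psi$ odd. Let $\langle\cdot\rangle_Q$ denote the average over a square $Q$. By the mean ergodic theorem, $\langle b\rangle_Q$ converges in $L^2$, as $Q$ grows, to the spatial mean $\bar u\ge0$ of $u$. The event $\{\bar u=0\}$ is shift-invariant and is determined by $y$. On it, $u(0)=0$ almost surely, and so $u^{\mathrm B}(0)=0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[\gamma,\infty)$. The function
$$\chi(\langle b\rangle_Q)\,\psi(b)-\chi(-\langle b\rangle_Q)\,\psi(-b)$$
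is smooth and odd, is bounded by one, and has bounded gradient. As $Q$ grows and then $\gamma\to0$, it converges in $L^2$ to $\mathbb 1_{\{\bar u>0\}}\psi(b)$. This limit is at least as close to $u^{\mathrm B}(0)$ as $\psi(b)$ is. This proves (12).

*Step 2: Estimating the losses.* Fix $j$ and consider $t\le j$. The estimates in this step are uniform over priors and over $\mathcal K_j$. Let $a_j$ be the kernel of $AP_j$, and put
$$e_t(i)=\sum_da_j(d)\,(\partial_d\varphi_t)(b(i+\cdot)),\qquad\Delta_t=g_t\cdot P_jK^{\mathsf T}n-\sigma^2e_t,$$
where products of fields are pointwise.

Given $u$, the covariance of $(P_jK^{\mathsf T}n)(i)$ with $b(i+d)$ is $\sigma^2a_j(d)$. Gaussian integration by parts therefore gives $\mathbb E[\Delta_t(i)\mid u]=0$. Given $u$, the variables $\Delta_t(i)$ have uniformly bounded variance and a uniformly bounded range of dependence. Hence $\mathbb E\langle\Delta_t\rangle_Q^2\to0$ as $Q$ grows.

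To estimate the noise level, take $\lambda>0$ and put
$$v_Q=\frac{2}{\lambda^2a(0)}\log\langle\cosh\lambda b\rangle_Q .$$
We have
$$\mathbb E[\cosh\lambda b(i)\mid u]=e^{\lambda^2\sigma^2a(0)/2}\cosh\big(\lambda(Au)(i)\big),$$
and the last factor lies in $[1,e^\lambda]$. The conditional variance of the average over $Q$ tends to zero uniformly. The logarithm is 1-Lipschitz on $[1,\infty)$, and $a(0)\ge1/|W_j|$. Therefore
$$\mathbb E|v_Q-\sigma^2|\le2|W_j|/\lambda+o(1)\quad\text{as $Q$ grows}.$$

Define the scores
$$S_t=\big\langle g_t^2-2g_t\cdot P_jb+2v_Qe_t\big\rangle_Q .$$
They depend only on $a$ and finitely many pixels of $b$, and they are even in $b$. Expanding the square gives
$$\langle(g_t-u)^2\rangle_Q-\langle u^2\rangle_Q-S_t=2\big\langle-g_t\cdot(I-A)^ju+\Delta_t+(\sigma^2-v_Q)e_t\big\rangle_Q .$$
Let $\mathcal E$ be the largest modulus of this expression over $t\le j$. The $e_t$ are uniformly bounded. We can thus choose $\lambda$ and then $Q$, depending only on $j$, so that
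$$\mathbb E\,\mathcal E\le2\|(I-A)^ju\|+1/j.\tag{14}$$

*Step 3: Combining the candidates.* Let $\pi_t$ be the probability weights on $\{1,\dots,j\}$ proportional to $e^{-jS_t}$. Their entropy is at most $\log j$, so
$$\sum_t\pi_tS_t\le\min_tS_t+\frac{\log j}{j}.$$
Let $\pi_t^{(i)}$ denote the same weights computed on the square $i+Q$, and define
$$f_j[a,b](i)=\frac1{|Q|}\sum_{d\in Q}\sum_{t\le j}\pi_t^{(i-d)}g_t(i).$$
This expression is local, odd in $b$ and bounded by one. It is jointly continuous when $a$ ranges over the compact set arising from $\mathcal K_j$. Extending it by Tietze's theorem and taking the odd part in $b$ makes it a local rule.

For $(k,\sigma)\in\mathcal K_j$, Jensen's inequality, stationarity and (14) give
$$
\begin{aligned}
\|f_j[a,b]-u\|^2&\le\mathbb E\sum_t\pi_t\langle(g_t-u)^2\rangle_Q\\
&\le\min_{t\le j}\|g_t-u\|^2+\frac{2+\log j}{j}+4\|(I-A)^ju\| .
\end{aligned}
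$$
By (12) and (13), the right side tends to $\|u^{\mathrm B}-u\|^2$. By orthogonality of the conditional expectation, the left side equals
$$\|u^{\mathrm B}-u\|^2+\|f_j[a,b]-u^{\mathrm B}\|^2.$$
Hence $f_j[a,b]\to u^{\mathrm B}$. ∎

### B. Proof of Theorem 3

Let $P$ be the prior, take $W=\mathbb G$, and put
$$f(a,b)=\frac{\int v(0)\exp\big\{(b\cdot v-\tfrac12v\cdot(a*v))/\sigma^2\big\}\,dP(v)}{\int\exp\big\{(b\cdot v-\tfrac12v\cdot(a*v))/\sigma^2\big\}\,dP(v)},$$
where the dot is now the Euclidean inner product. This function is continuous and bounded by one. It is odd in $b$ because $P$ is symmetric. By Bayes' formula and stationarity, $f[a,b]=u^{\mathrm B}$ for every kernel. Apply Proposition 1 with $f_j=f$ for all $j$. ∎
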